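# Faithful Rule Extraction for DRUM in Single Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules extracted from a model for knowledge graph completion are reliable explanations only if they are faithful, that is, if they agree with the model on every dataset. Wang et al. (2024) proved that every DRUM model has a faithful program in Datalog with inequalities and disjunction. Their algorithm is doubly exponential. Its time bound contains the factor $\omega^{(2\delta)^{L+1}}$, where $\delta$ is the number of predicates, $L$ is the depth of the model, and $\omega$ bounds the number of paths that must be counted. In this paper, we remove one exponential. For a model described by $n$ bits, we extract a faithful program with at most two rules per predicate and size $\omega^{O(1)}n^{O(\log n)}$. The exponent of $\omega$ is an absolute constant, and the program needs no recursion, auxiliary predicates, ordering or arithmetic. Extraction takes time $2^{O(n)}$, which is optimal up to the constant in the exponent. We also prove that the multipath rules used previously require doubly exponential programs, as do disjunction-free rules. Finally, if rule bodies may contain equalities, we lower the exponent of $\omega$ to two and show that it cannot be lowered further.

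## 1 Introduction

Knowledge graph (KG) completion is the task of extending a dataset with facts that are likely to hold. Differentiable rule learners such as Neural-LP (Yang et al., 2017) and DRUM (Sadeghian et al., 2019) learn this task from examples and offer rules as explanations. Such rules can replace the model in an audit only when they are *faithful*: on every dataset, they must derive exactly the facts that the model predicts.

Tena Cucala et al. (2022) studied faithfulness for Neural-LP. Equivalent programs are also known for monotonic max-sum graph neural networks (Tena Cucala et al., 2023) and for certain combinations of these networks with scoring functions (Morris et al., 2025). The closest work to ours is that of Wang et al. (2024). They showed that DRUM compares a weighted count of paths with a threshold, and they expressed such comparisons by *multipath rules*. Their main result (Theorem 3) extracts a faithful program from a model of rank $N$ in

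$$O\Big(L\,(2\delta)^{L+1}\big(N+\omega^{(2\delta)^{L+1}}\big)\Big)\tag{1}$$

steps. Their faster algorithms either fix the dataset or weaken the model. To our knowledge, (1) is still the best published bound for unrestricted DRUM models.

The cost comes from listing the ways of reaching the threshold. For example, suppose that a model predicts $\text{related}(x,y)$ whenever at least ten paths of length two join $x$ and $y$. With twelve predicates and their inverses, there are 576 kinds of path. A multipath program needs one rule for each way of distributing ten paths among these kinds, and hence more than $10^{21}$ rules. Our approach is to name ten intermediate constants in a single rule and let its body add up their weights. The difficulty is that a rule body has neither arithmetic nor negation, while faithfulness requires the comparison with the threshold to be exact.

In Section 2, we fix our notation. In Section 3, we prove that faithful programs can require $\binom{\omega}{2}$ inequalities, and that faithful multipath programs can require doubly exponentially many rules. Thus, no optimisation that retains the multipath format can give a single exponential algorithm. In Section 4, we prove our main result: by nesting conjunctions and disjunctions, the exponent $(2\delta)^{L+1}$ in (1) can be replaced by an absolute constant, at the price of a quasi-polynomial factor in the size of the model. In Section 5, we obtain the optimal exponent for rules with equalities.

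## 2 Background

**Rules.** We write $[m]$ for $\{1,\dots,m\}$, and $[\![\,\cdot\,]\!]$ for the truth value of a condition. The signature has binary predicates $R_1,\dots,R_\delta$, and a *dataset* is a finite set of facts. A *rule* is a constant-free expression $H\leftarrow B$, where $H$ is $R_h(x,y)$ or $R_h(x,x)$. The body $B$ is $\top$ or is built from atoms and inequalities $u\not\approx u'$ using $\wedge$ and $\vee$. Equalities $u\approx u'$ are allowed only where we say so.

The set $T_r(\mathcal D)$ contains $H\sigma$ for each mapping $\sigma$ from the variables of $r$ to the constants of $\mathcal D$ that makes $B$ true. Distinct constants are unequal. A *program* $\mathcal R$ is a finite set of rules, applied once: $T_{\mathcal R}(\mathcal D)=\bigcup_{r\in\mathcal R}T_r(\mathcal D)$. Its *size* is the number of occurrences of atoms, inequalities and equalities in it.

**The DRUM Model.** For $k\in[\delta]$, let $\psi_k(u,u')=R_k(u,u')$ and $\psi_{k+\delta}(u,u')=R_k(u',u)$. Given $\mathcal D$, let $\mathbf M_k$ be the adjacency matrix of $\psi_k$, and let $\mathbf M_{2\delta+1}$ be the identity. A model $\mathcal M=(\mathbf a^1,\dots,\mathbf a^\delta,\beta)$, with $\mathbf a^h\in[0,1]^{N\times L\times(2\delta+1)}$, assigns to constants $s,t$ of $\mathcal D$ the value

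$$\mathrm{score}_h(s,t)=\sum_{i=1}^N\Bigg(\prod_{j=1}^L\sum_{k=1}^{2\delta+1}\mathbf a^h(i,j,k)\,\mathbf M_k\Bigg)(s,t).\tag{2}$$

The set $T_{\mathcal M}(\mathcal D)$ consists of the facts $R_h(s,t)$ with $\mathrm{score}_h(s,t)>\beta$. A program is *sound* if $T_{\mathcal R}(\mathcal D)\subseteq T_{\mathcal M}(\mathcal D)$ for all $\mathcal D$, *complete* if the opposite inclusion always holds, and *faithful* if it is both.

We assume that the parameters and $\beta$ are rational, as in any stored model. The *size* $n$ of $\mathcal M$ is the number of bits needed to write all of them as fractions. Our running times count bit operations.

**Path Weights.** A *word* is a sequence $\kappa=(k_1,\dots,k_\ell)$ over $[2\delta]$. For $\ell\ge1$, let $\#_\kappa(s,t)$ be the number of tuples $(d_1,\dots,d_{\ell-1})$ such that $\psi_{k_j}(d_{j-1},d_j)\in\mathcal D$ for all $j\in[\ell]$, where $d_0=s$ and $d_\ell=t$. For $0\le\ell\le L$, let

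$$\varphi_h(\kappa)=\sum_{(k'_1,\dots,k'_L)}\ \sum_{i=1}^N\prod_{j=1}^L\mathbf a^h(i,j,k'_j),$$

where the outer sum ranges over the sequences obtained by inserting $L-\ell$ copies of $2\delta+1$ into $\kappa$. We write $\varphi_h^0$ for the weight of the empty word. Expanding (2) gives the following identity.

**Lemma 1** (Wang et al., 2024, Lemma 1 and Equation (11))**.** *For all constants $s,t$ of a dataset,*

$$\mathrm{score}_h(s,t)=\varphi_h^0\,[\![s=t]\!]+\sum_{1\le|\kappa|\le L}\varphi_h(\kappa)\,\#_\kappa(s,t).$$

Let $\omega$ be the maximum of $1$ and the numbers $\lfloor\beta/\varphi_h(\kappa)\rfloor+1$, over all $h$ and $\kappa$ with $2\le|\kappa|\le L$ and $\varphi_h(\kappa)>0$. This is the cardinality bound that appears in (1). A positive weight is at least the reciprocal of the product of the parameters' denominators, so $\omega\le2^n$. Also $(2\delta)^L\le2^n$.

**Multipath Rules.** The multipath rules of Wang et al. (2024) use disjunction only between inequalities. We need only their meaning. Each such rule with head $R_h(x,y)$ specifies numbers $C_\kappa$ for finitely many non-empty words, and it derives $R_h(s,t)$ exactly when $\#_\kappa(s,t)\ge C_\kappa$ for all these words.

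## 3 Analysing the Size of Faithful Programs

We first give a lower bound that holds regardless of how rule bodies are arranged. Its proof is a quantitative version of the merging argument with which Wang et al. (2024) showed that plain Datalog is insufficient.

**Theorem 1.** *For each $w\ge2$, there is a model of size $O(\log w)$ with $\delta=N=1$, $L=2$ and $\omega=w$ such that every faithful program, even one with equalities, has a rule with at least $\binom w2$ inequalities.*

Faithful extraction therefore needs time $2^{\Omega(n)}$ in the worst case. For multipath rules and for disjunction-free rules, the cost is exponentially higher again.

**Theorem 2.** *Let $\delta,L\ge2$, $w\ge1$ and $\lambda\in\{\delta,2\delta\}$, and put $m=\lambda^L$. Consider the model of rank one with $\beta=w-1$, with $\mathbf a^1(1,j,k)=1$ for all $j\in[L]$ and $k\in[\lambda]$, and with all other parameters zero. This model has $\omega=w$. At least*

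$$\binom{w+m-1}{m-1}\ \ge\ \Big(1+\frac wm\Big)^{m-1}$$

*rules occur in (a) every faithful multipath program, if $\lambda=2\delta$, and (b) every faithful disjunction-free program, if $\lambda=\delta$.*

For multipath programs, the exponent of $\omega$ in (1) thus cannot be reduced below $(2\delta)^L-1$. Taking $\delta=2$ and $w=m$ gives models of size $n=O(L)$ that require $2^{2^{\Omega(n)}}$ rules in the respective format.

## 4 Succinct Faithful Rule Extraction for DRUM

We express each prediction as a comparison between $\beta$ and a polynomial in the truth values of body formulas. We then carry out this comparison using only $\wedge$ and $\vee$.

### 4.1 A Polynomial for Each Predicate

Fix $h\in[\delta]$ and an integer $w\ge\omega$. For $\ell\in[L]$, the polynomial

$$W_\ell(X)=\sum_{\kappa=(k_1,\dots,k_\ell)}\varphi_h(\kappa)\prod_{j=1}^{\ell}X_{j,k_j}$$

gives the combined weight of all paths through one tuple of constants, when $X_{j,k}$ records whether step $j$ satisfies $\psi_k$. Wang et al. (2024) observed that counting can stop at $\omega$ for each word. We apply this truncation to all words of a given length together, so $w$ tuples per length suffice. With disjoint sets of Boolean variables for the summands, let

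$$F_h=W_1(X^1)+\sum_{\ell=2}^L\sum_{p=1}^w f^{\ell,p}\,W_\ell(X^{\ell,p}).\tag{3}$$

For each pair $(\ell,p)$ in this sum, take rule variables $z^{\ell,p}_1,\dots,z^{\ell,p}_{\ell-1}$, and put $z_0^{\ell,p}=x$ and $z_\ell^{\ell,p}=y$. The Boolean variables stand for the following body formulas:

$$X^1_{1,k}\mapsto\psi_k(x,y),\qquad X^{\ell,p}_{j,k}\mapsto\psi_k(z^{\ell,p}_{j-1},z^{\ell,p}_j),\qquad f^{\ell,p}\mapsto\bigwedge_{p'<p}\ \bigvee_{j=1}^{\ell-1}z^{\ell,p}_j\not\approx z^{\ell,p'}_j.\tag{4}$$

The factor $f^{\ell,p}$ prevents a tuple from being counted twice. Although $W_\ell$ can have $(2\delta)^\ell$ monomials, it has a short description of the following kind, also known as a monotone algebraic branching program.

**Definition 1.** *A* positive product *is a polynomial given as a matrix product $P=A_1\cdots A_d$, where $A_1$ has one row, $A_d$ has one column, and all entries are affine forms in $X_1,\dots,X_v$ with coefficients in $\mathbb N$. Its* size *$b\ge2$ is its bit length, with every coefficient of every entry written out.*

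In particular, $b$ bounds $d$, $v+1$ and all dimensions. On Boolean inputs, every entry of every subproduct is an integer below $2^b$.

### 4.2 Exact Comparison without Negation

A *monotone circuit* has binary $\wedge$ and $\vee$ gates and may use Boolean constants. A circuit of depth $D$ unfolds into a formula with at most $2^D$ leaves, so our aim is small depth. We start with approximate comparisons.

**Lemma 2.** *Given a positive product $P$ of size $b$, an integer $q\ge1$ and a rational $c>0$, one can build a monotone circuit of depth $O(\log b\cdot\log(bq))$ that outputs $0$ when $P<c$ and $1$ when $P\ge(1+1/q)c$. The time is polynomial in $b$, $q$ and the bit length of $c$.*

Scores can be exponentially close to the threshold, so this does not yet suffice. The next lemma removes the error. It extends to matrix products a result of Beimel & Weinreb (2006) for a single affine form.

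**Lemma 3.** *Given a positive product $P$ of size $b$ and an integer $\theta$, one can build in polynomial time a monotone circuit of depth $O(\log^2b)$ for $[\![P>\theta]\!]$.*

Like the construction of Beimel & Weinreb, our proof proceeds from large scales to small ones. It also uses the *pseudo-complements* of Berkowitz (1982): if exactly $m$ bits in a list are true, then a given bit is false precisely when at least $m$ of the others are true. Knowing how many variables contribute heavily to $P$ thus lets us treat these variables exactly. The remaining contribution is small, so approximating it is accurate enough to verify the count at the next scale. This verification of one count from the previous one is in the spirit of inductive counting (Immerman, 1988; Szelepcsényi, 1988).

Applying Lemma 3 directly to $F_h$ would give a formula quasi-polynomial in $w$. We obtain a polynomial dependence because each contributing path of length at least two has weight above $\beta/w$.

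**Lemma 4.** *Let $A$ be an affine form over $\mathbb N$, and let $U_1,\dots,U_K$ be positive products, where $K\ge1$. Assume that all of them have size at most $b$ and that their sets of variables are pairwise disjoint. Let $0\le\beta<2^b$ and $w\ge1$ be integers such that every non-zero coefficient of each expanded polynomial $U_p$ is at least $\beta/w$. Then a monotone circuit of depth $O(\log(wK)+\log^2b)$ for $[\![A+\sum_pU_p>\beta]\!]$ can be built in time polynomial in $b$, $w$ and $K$.*

### 4.3 The Extraction Algorithm

Algorithm 1 combines these constructions. Boolean constants in its output are simplified away, and rules whose bodies simplify to false are dropped.

---

**Algorithm 1:** Threshold Rule Extraction.

**Input:** A DRUM model $\mathcal M$ and an integer $w\ge\omega$.
**Output:** A program.

1. If $\beta<0$, return $\{R_h(x,y)\leftarrow\top\mid h\in[\delta]\}$.
2. Let $Z$ be the product of all denominators in $\mathcal M$. Multiply each parameter by $Z$, and $\beta$ by $Z^L$.
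3. For each $h\in[\delta]$, build monotone circuits for $[\![F_h>\beta]\!]$ and $[\![\varphi^0_h+F_h>\beta]\!]$. Use Lemma 4, or Lemma 3 if $L=1$.
4. Unfold these circuits and apply (4), obtaining bodies $B_h$ and $B'_h$, respectively.
5. Return the rules $R_h(x,y)\leftarrow B_h$ and $R_h(x,x)\leftarrow B'_h\{y\mapsto x\}$ for all $h\in[\delta]$.

---

The following theorem is our main result.

**Theorem 3.** *For every DRUM model $\mathcal M$ of size $n$ and every integer $w\ge\omega$, Algorithm 1 returns a program with at most $2\delta$ rules that is faithful for $\mathcal M$. Its running time, and hence the size of the program, is*

$$w^{O(1)}\,n^{O(\log n)},$$

*where the implied constants are absolute.*

If no bound on $\omega$ is supplied, it can be computed by inspecting each word once.

**Corollary 1.** *From $\mathcal M$ alone, a faithful program of size $\omega^{O(1)}n^{O(\log n)}$ can be extracted in time $(2\delta)^Ln^{O(1)}+\omega^{O(1)}n^{O(\log n)}$. The worst-case time of faithful extraction and the worst-case size of a smallest faithful program are both $2^{\Theta(n)}$.*

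## 5 Optimal Dependence on the Cardinality Bound

Theorems 1 and 3 place the best exponent of $\omega$ between two and an absolute constant. We can determine it when equalities are allowed. Two distinct constants can then serve as truth values, so a rule can guess and check the computation of an arbitrary circuit. This device is known from first-order logic and query rewriting (Avigad, 2003; Gottlob & Schwentick, 2012; Kikot et al., 2012). It fails on datasets with a single constant, which we handle by Lemma 3.

**Theorem 4.** *Given a DRUM model of size $n$ and an integer $w$ with $\omega\le w\le2^n$, a faithful program with equalities can be computed in time $w^2n^{O(1)}+n^{O(\log n)}$. It has at most $3\delta$ rules and size at most*

$$\tfrac12\,\delta L^2w^2+w\,n^{O(1)}+n^{O(\log n)}.$$

On the models of Theorem 1, this bound with $w=\omega$ is $O(\omega^2)$, which matches the lower bound up to a constant factor.

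## 6 Limitations and Future Work

Our results are asymptotic, and we report no experiments. The exponent of $w$ in Theorem 3 depends on sorting networks with very large constants. We do not determine its optimal value without equalities, nor do we claim that the factor $n^{O(\log n)}$ is necessary. Small weights can make $\omega$ itself very large, and Theorem 1 shows that a dependence on it is unavoidable in the worst case. Finally, each match of a rule from Algorithm 1 exhibits paths that suffice for the prediction, but the nested bodies are not easy to read. It would be useful to identify classes of trained models for which shallow bodies achieve similar bounds.

## Reproducibility Statement

Appendix A proves all new statements. Apart from Lemma 1, it relies only on the classical facts (C1)–(C3) stated there.

## A Proofs

### A.1 Lower Bounds

**Proof of Theorem 1.** Let $\mathbf a^1(1,1,1)=1/w$ and $\mathbf a^1(1,2,1)=1$, let all other parameters be zero, and let $\beta=(w-1)/w$. Then $\omega=w$, and $R_1(s,t)$ is predicted exactly when $\#_{(1,1)}(s,t)\ge w$.

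Consider $\mathcal D=\{R_1(s,d_p),R_1(d_p,t)\mid p\in[w]\}$. A faithful program has a rule $r$ deriving $R_1(s,t)$ from $\mathcal D$ by some mapping $\sigma$. Suppose that $r$ has fewer than $\binom w2$ inequalities. Then there are $p\ne p'$ such that no inequality has its two sides mapped to $d_p$ and $d_{p'}$.

Let $\pi$ send $d_{p'}$ to $d_p$ and fix all other constants. Each atom, equality or inequality of $r$ that is true under $\sigma$ in $\mathcal D$ is true under $\pi\circ\sigma$ in $\pi(\mathcal D)$. The body uses only $\wedge$ and $\vee$, so $r$ derives $R_1(s,t)$ from $\pi(\mathcal D)$. That dataset has only $w-1$ paths, contradicting soundness. $\square$

**Proof of Theorem 2.** The score for $R_1$ is $\sum_{\kappa\in[\lambda]^L}\#_\kappa(s,t)$, and so $\omega=w$. Fix distinct constants $s,t$. A *branch* for a word of length at least $L$ is a path from $s$ to $t$ that spells the word and has fresh inner constants. In a union of branches, every walk from $s$ to $t$ of length at most $L$ follows a single branch of length $L$.

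For each vector $c=(c_\kappa)_{\kappa\in[\lambda]^L}$ of natural numbers with sum $w$, let $\Theta(c)$ consist of $c_\kappa$ branches for each $\kappa$. The model predicts $R_1(s,t)$ on $\Theta(c)$. The number of such vectors is

$$\binom{w+m-1}{m-1}=\prod_{i=1}^{m-1}\Big(1+\frac wi\Big)\ge\Big(1+\frac wm\Big)^{m-1}.$$

It suffices to show that a rule $r$ deriving $R_1(s,t)$ on both $\Theta(c)$ and $\Theta(c')$, with $c\ne c'$, is unsound. Such a rule has head $R_1(x,y)$. In each case below, we construct a dataset on which $r$ derives this fact although its score is at most $\sum_\kappa\min(c_\kappa,c'_\kappa)\le w-1$.

**(Multipath Rules)** Let $r$ specify the numbers $C_\kappa$. Then $C_\kappa=0$ if $|\kappa|<L$, and $C_\kappa\le\min(c_\kappa,c'_\kappa)$ if $|\kappa|=L$. Take $C_\kappa$ branches for each $\kappa$, together with one further branch of length $L+1$ to ensure that $s$ and $t$ occur. This dataset has the required properties.

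**(Disjunction-Free Rules)** Let $\sigma$ and $\sigma'$ be the two matches. The *level* of a constant is its distance from $s$. Since $\lambda=\delta$, every fact leads from one level to the next. Call a variable *anchored* if it is $x$ or $y$, or is connected to one of them through body atoms. An anchored variable has the same level under $\sigma$ and $\sigma'$.

Partition the anchored variables of levels $1,\dots,L-1$ into connected components, using the atoms between these variables. Each match sends a component into a single branch. Call a component *full* if atoms join it both to a variable of level $0$ and to a variable of level $L$. The atoms involving a full component cover all pairs of consecutive levels. They therefore determine the word of its branch, which is the same under both matches.

Define a mapping $\pi$ as follows.

- Anchored variables of levels $0$ and $L$ go to $s$ and $t$, respectively.
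- A variable $u$ in a full component with word $\kappa$ goes to a constant named $(\kappa,\sigma(u))$ if $c_\kappa\le c'_\kappa$, and to $(\kappa,\sigma'(u))$ otherwise.
- Every remaining variable goes to its own fresh constant.

Two variables are identified by $\pi$ only if they are identified by $\sigma$ or by $\sigma'$. Hence $\pi$ satisfies all inequalities of $r$. Let $\mathcal D$ contain the images of the body atoms, one directed branch of length $L+1$, and a loop on the image of each unanchored variable. All images under $\pi$ occur in $\mathcal D$, so $r$ derives $R_1(s,t)$.

Consider a directed walk of length $L$ from $s$ to $t$ in $\mathcal D$. Its inner constants lie in the image of one non-full component, or in the images of the full components with one word $\kappa$. The first case is impossible, as that image lacks an edge from $s$ or an edge to $t$. In the second case, the images lie within copies of $\min(c_\kappa,c'_\kappa)$ branches. This gives the required bound on the score. $\square$

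### A.2 Monotone Circuits

We use the following facts. All the circuits in them can be built in polynomial time.

- **(C1)** The function $\mathrm{Th}_m$, which tests whether at least $m$ of its $v$ inputs are true, has a monotone circuit of depth $O(\log v)$ (Ajtai et al., 1983).
- **(C2)** With negation, the sum of $v$ integers of $b$ bits, and the product or comparison of two such integers, can be computed in depth $O(\log(vb))$ (see Wegener, 1987). Multiplying matrices along a balanced tree therefore evaluates a positive product of size $b$ in depth $O(\log^2b)$.
- **(C3)** By De Morgan's laws, any circuit can be rewritten as a monotone circuit in its inputs and their complements, without increasing its depth.

**Proof of Lemma 2.** Put $\rho=1+1/(16bq)$ and $r=16b^2q$, so that $r\rho=r+b$. The grid $\Gamma=\{\rho^e/2\mid e\in\mathbb N\}\cap[1/2,2^b]$ has $O(b^2q)$ points. Arrange the matrices as the leaves of a balanced binary tree, whose nodes represent subproducts. For a node of height $j$, put $\lambda_j=\rho^{2^{j+2}-3}$. Since $2^j<2b$,

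$$\lambda_j\le\rho^{8b}\le\exp\big(1/(2q)\big)\le1+1/q\le2.$$

For each entry $E$ at height $j$ and each $\gamma\in\Gamma\cup\{c\}$, we build a circuit $C_{E,\gamma}$ that outputs $0$ if $E<\gamma$ and $1$ if $E\ge\lambda_j\gamma$. The circuit for the root and $\gamma=c$ then proves the lemma.

Write $E=\sum_iE_i$, with at most $b$ terms. Suppose that, for some $\mu\ge1$ and all $u\in[r]$, we have tests $T_{i,u}$ that output $0$ if $E_i<u\gamma/r$ and $1$ if $E_i\ge\mu u\gamma/r$. Let $C_{E,\gamma}$ apply $\mathrm{Th}_r$ to all these tests. At most $rE_i/\gamma$ tests succeed for each $i$, so acceptance implies $E\ge\gamma$. Conversely, suppose that $E\ge\rho\mu\gamma$. Then either all $r$ tests succeed for some $i$, or the number of successes is at least

$$\sum_i\Big(\frac{rE_i}{\mu\gamma}-1\Big)\ge r\rho-b=r.$$

It thus remains to supply tests with $\rho\mu=\lambda_j$.

At a leaf, $E_i$ is a constant or a multiple of a variable. An exact test is then a Boolean constant or that variable, giving $\mu=1$ and $\rho\mu=\lambda_0$.

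At height $j>0$, we have $E_i=E'E''$ for entries $E',E''$ of the children. Set

$$T_{i,u}=\bigvee_{\gamma',\gamma''\in\Gamma,\ \gamma'\gamma''\ge u\gamma/r}C_{E',\gamma'}\wedge C_{E'',\gamma''}.$$

Acceptance implies $E_i\ge u\gamma/r$. If $E_i>0$, then $E'/\lambda_{j-1}$ and $E''/\lambda_{j-1}$ lie in $[1/2,2^b]$, and rounding either down to $\Gamma$ loses a factor of at most $\rho$. Thus $\mu=(\rho\lambda_{j-1})^2$ is valid, and $\rho\mu=\lambda_j$.

Each of the $O(\log b)$ levels adds polynomially many gates and depth $O(\log(bq))$. $\square$

**Contributions of Variables.** We identify a Boolean input with the set $X\subseteq[v]$ of its true variables. For a positive product $P$, let $g_k(X)=P(X)-P(X\setminus\{k\})$. This is the sum of the coefficients of the monomials that contain variable $k$ and are true on $X$. For disjoint $S,Y\subseteq X$, each monomial true on $S\cup Y$ but not on $S$ contains a variable of $Y$. Hence

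$$P(S\cup Y)-P(S)\le\sum_{k\in Y}g_k(X).\tag{5}$$

For two vectors of variables $S$ and $Y$, the polynomial $\Delta(S,Y)=P(S+Y)-P(S)$ is a positive product of size $b^{O(1)}$. Indeed, by telescoping, it is the upper right entry of

$$\prod_{j=1}^d\begin{pmatrix}A_j(S)&A_j(Y)-A_j(0)\\0&A_j(S+Y)\end{pmatrix}.$$

Since $g_k(X)=\Delta(X\setminus\{k\},X\cap\{k\})$, our circuits for positive products also apply to $g_k$.

**Proof of Lemma 3.** Assume $v\ge1$ and $0\le\theta<2^b$, as otherwise the function is constant.

**(Heavy Variables)** For each *scale* $i\in\{b,b-1,\dots,-1\}$, let $\eta_i=2^i/(2v+2)$. The *cutoffs* of scale $i$ are the numbers $\tau=2^i+(2j+1)\eta_i$ with $0\le j\le v$. A cutoff is *clear* for $X$ if no $g_k(X)$ lies in $[\tau-\eta_i,\tau+\eta_i)$. These $v+1$ intervals are disjoint, so each input has a clear cutoff at each scale.

Since $\tau\le4(v+1)\eta_i$, Lemma 2 with $q=4(v+1)$ gives monotone circuits $h_{\tau,k}$ such that

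$$h_{\tau,k}(X)=1\ \Rightarrow\ g_k(X)\ge\tau,\qquad h_{\tau,k}(X)=0\ \Rightarrow\ g_k(X)<\tau+\eta_i\le2^{i+1}.\tag{6}$$

Let $H_\tau(X)=\{k\mid h_{\tau,k}(X)=1\}$, which is a subset of $X$. A *state* of scale $i$ is a pair $\alpha=(\tau,m)$, where $\tau$ is a cutoff of that scale and $0\le m\le v$. An input $X$ *fits* $\alpha$ if $|H_\tau(X)|=m$. On such inputs, $\mathrm{Th}_m(h_{\tau,k'}:k'\ne k)$ is the complement of $h_{\tau,k}$. By (C3), we can therefore evaluate circuits with negation on $H_\tau(X)$, using only monotone gates and obtaining correct results whenever $X$ fits $\alpha$.

**(Auxiliary Claim)** For each state $\alpha=(\tau,m)$ of scale $i\ge0$, each $k\in[v]$ and each rational $\xi$, we can build a monotone circuit $J_{\alpha,k,\xi}$ of depth $O(\log^2b)$ with the following property. On inputs fitting $\alpha$, it outputs $0$ if $P(X\setminus\{k\})\le\xi$, and $1$ if $P(X\setminus\{k\})>\xi+\eta_{i-1}$.

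To prove the claim, put $S=H_\tau(X)\setminus\{k\}$ and $Y=X\setminus(H_\tau(X)\cup\{k\})$. On inputs fitting $\alpha$, we have monotone circuits for the bits of $Y$, the bits of $S$, and the complements of the latter. Moreover, $P(X\setminus\{k\})=P(S)+\Delta(S,Y)$.

Let $\varepsilon=\eta_{i-1}/2$ and $q=16v(v+1)$. By (5) and (6), $\Delta(S,Y)\le v2^{i+1}=q\varepsilon$. For $j\in[q]$, Lemma 2 gives a circuit $G_j$ that outputs $0$ if $\Delta<j\varepsilon$ and $1$ if $\Delta\ge(j+1)\varepsilon$. Put $G_0=1$ and

$$J_{\alpha,k,\xi}=\bigvee_{j=0}^q\Big(G_j\wedge[\![P(S)>\xi-j\varepsilon]\!]\Big),$$

where the comparisons are implemented by (C2) and (C3). Acceptance implies $P(S)+\Delta>\xi$. Conversely, $j=\max(0,\lfloor\Delta/\varepsilon\rfloor-1)$ satisfies $G_j=1$ and $j\varepsilon>\Delta-2\varepsilon$. Its disjunct is therefore true when $P(S)+\Delta>\xi+2\varepsilon$. This proves the claim.

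**(Construction)** For a state $\alpha$ of scale $i\ge0$ and a state $\alpha'=(\tau',m')$ of scale $i-1$, define

$$E_{\alpha,\alpha'}=\mathrm{Th}_{m'}\big(h_{\tau',k}:k\in[v]\big)\ \wedge\ \mathrm{Th}_{v-m'}\big(J_{\alpha,k,\theta-\tau'}:k\in[v]\big).$$

Fix a state $\alpha_b=(\tau,0)$ of scale $b$. Every input fits it, since $g_k<2^b<\tau$.

For a cutoff $\tau$ of scale $-1$, (6) and integrality give $g_k(X)=0$ for all $k\notin H_\tau(X)$. Then $P(X)=P(H_\tau(X))$ by (5). For each state $\alpha$ of this scale, (C2) and (C3) thus give a monotone circuit $V_\alpha$ that computes $[\![P(X)>\theta]\!]$ on inputs fitting $\alpha$. Our circuit computes

$$\bigvee_{\alpha_{b-1},\dots,\alpha_{-1}}\Big(V_{\alpha_{-1}}\wedge\bigwedge_{i=0}^bE_{\alpha_i,\alpha_{i-1}}\Big),\tag{7}$$

where $\alpha_i$ ranges over the states of scale $i$.

**(Soundness)** Let $P(X)\le\theta$. Suppose that $X$ fits $\alpha$ and that $E_{\alpha,\alpha'}$ accepts. For each $k$ such that $J_{\alpha,k,\theta-\tau'}$ accepts, we have $P(X\setminus\{k\})>\theta-\tau'$. Hence $g_k(X)<\tau'$, and so $k\notin H_{\tau'}(X)$. There are at least $v-m'$ such indices, while the first conjunct gives $|H_{\tau'}(X)|\ge m'$. Therefore $X$ fits $\alpha'$.

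If a disjunct of (7) were true, then by induction $X$ would fit all its states. But $V_{\alpha_{-1}}$ would then reject, a contradiction.

**(Completeness)** Let $P(X)>\theta$. At each scale below $b$, choose a clear cutoff and the state with that cutoff which $X$ fits. Consider consecutive states $\alpha$ and $\alpha'=(\tau',m')$, of scales $i$ and $i-1$. The first conjunct of $E_{\alpha,\alpha'}$ holds. For each of the $v-m'$ indices $k\notin H_{\tau'}(X)$, (6) and clearness give $g_k(X)<\tau'-\eta_{i-1}$. Thus $P(X\setminus\{k\})>\theta-\tau'+\eta_{i-1}$, and the second conjunct holds by the claim. Finally, $V_{\alpha_{-1}}$ accepts, so (7) is true.

**(Time Complexity)** There are polynomially many circuits $E_{\alpha,\alpha'}$ and $V_\alpha$. Each is built in polynomial time and has depth $O(\log^2b)$. Expression (7) is a Boolean product of $b+2$ matrices with these entries and with dimensions at most $(v+1)^2$. Evaluating it along a balanced tree adds polynomially many gates and depth $O(\log^2b)$. $\square$

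Since $P$ takes integer values, Lemma 3 also provides strict and non-strict comparisons with rational thresholds.

**Proof of Lemma 4.** If $\beta=0$, take the disjunction of $[\![A>0]\!]$ and all $[\![U_p>0]\!]$, using Lemma 3. Otherwise, put

$$\varepsilon=\frac{\beta}{wK},\qquad Q=\sum_pU_p,\qquad\widetilde Q=\sum_p\lfloor U_p/\varepsilon\rfloor.$$

Then $\varepsilon\widetilde Q\le Q<\varepsilon(\widetilde Q+K)$. For $0\le m\le wK+1$, we obtain a monotone circuit for $[\![\widetilde Q\ge m]\!]$ by applying $\mathrm{Th}_m$ to the tests $[\![U_p\ge j\varepsilon]\!]$ with $p\in[K]$ and $j\in[m]$.

**(Construction)** Call a variable $k$ of $U_p$ *active* if its contribution $g_k$ to $U_p$ is positive. Lemma 3 gives a monotone circuit for this property. By (5), setting all inactive variables to zero leaves every $U_p$ unchanged. Setting one active variable to zero lowers its summand by at least $\beta/w=K\varepsilon$, and so lowers $\widetilde Q$ by at least $K$. Consequently, whenever

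$$m\le\widetilde Q(X)<m+K,\tag{8}$$

variable $k$ is inactive exactly when $\widetilde Q(X\setminus\{k\})\ge m$. This last test is monotone.

Under (8), we thus have monotone circuits for the activity bits and for their complements. Evaluating $Q$ on the activity bits by (C2) and (C3) yields the binary digits $Y_j$ of $Q(X)$. We feed these digits, together with the variables of $A$, into the circuit that Lemma 3 gives for $[\![A+\sum_j2^jY_j>\beta]\!]$. The result is a monotone circuit $C_m$ that computes $[\![A+Q>\beta]\!]$ whenever (8) holds. Our circuit is

$$[\![\widetilde Q\ge wK+1]\!]\ \vee\ \bigvee_{m=0}^{wK}\Big([\![\widetilde Q\ge m]\!]\wedge[\![A>\beta-(m+K)\varepsilon]\!]\wedge C_m\Big).$$

**(Soundness)** The first disjunct implies $Q>\beta$. Suppose that the disjunct for $m$ is true. If (8) holds, then $C_m$ is correct and $A+Q>\beta$. Otherwise, $Q\ge(m+K)\varepsilon$, and the test on $A$ gives the same conclusion.

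**(Completeness)** Let $A+Q>\beta$. If $\widetilde Q>wK$, the first disjunct is true. Otherwise, take $m=\widetilde Q$. Then (8) holds and $A>\beta-Q>\beta-(m+K)\varepsilon$, so the disjunct for $m$ is true.

**(Time Complexity)** There are polynomially many subcircuits, each built in polynomial time. They are composed in a constant number of layers, each of depth $O(\log(wKb))$ or $O(\log^2(b+\log K))$. Both quantities are $O(\log(wK)+\log^2b)$. $\square$

### A.3 Rule Extraction

**Proof of Theorem 3.** Scores are non-negative, so step 1 is correct. Step 2 multiplies all scores and weights, as well as $\beta$, by $Z^L$. It preserves the predictions and $\omega$, and it produces integers of $n^{O(1)}$ bits. Fix $h\in[\delta]$.

**(Auxiliary Claim)** The polynomials in step 3 satisfy the hypotheses of Lemma 4 with $b=n^{O(1)}$ and $K=(L-1)w$, unless $L=1$, in which case they are affine forms.

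To write $W_\ell$ as a positive product, use $L$ matrices indexed by the pairs $(i,e)$ with $i\in[N]$ and $0\le e\le\ell$. The $j$-th matrix has entry $\mathbf a^h(i,j,2\delta+1)$ from $(i,e)$ to $(i,e)$. For $e<\ell$, it has entry $\sum_{k\in[2\delta]}\mathbf a^h(i,j,k)X_{e+1,k}$ from $(i,e)$ to $(i,e+1)$. All other entries are zero. Multiply on the left by the indicator row of the pairs $(i,0)$, and on the right by the indicator column of the pairs $(i,\ell)$.

The terms of this product correspond to the choices of an index $i$, a word of length $\ell$, and positions for the $L-\ell$ identity steps. The product therefore equals $W_\ell$. Multiplication by $f^{\ell,p}$ adds one $1\times1$ matrix.

For $\ell\ge2$, the non-zero coefficients of $f^{\ell,p}W_\ell$ are positive weights $\varphi_h(\kappa)$. By the definition of $\omega$, each exceeds $\beta/\omega\ge\beta/w$. We take $A=W_1$ or $A=\varphi_h^0+W_1$, which proves the claim.

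Now fix a dataset and constants $s,t$ in it. The *weight* of a tuple $(d_1,\dots,d_{\ell-1})$ is the value of $W_\ell$ at $X_{j,k}=[\![\psi_k(d_{j-1},d_j)\in\mathcal D]\!]$, where $d_0=s$ and $d_\ell=t$. Let $\Sigma$ be the total weight of all tuples over all $\ell\in[L]$. By Lemma 1,

$$\mathrm{score}_h(s,t)=\varphi_h^0\,[\![s=t]\!]+\Sigma.$$

Through (4), each mapping $\sigma$ with $\sigma(x)=s$ and $\sigma(y)=t$ gives a value $F_h(\sigma)$. It satisfies $B_h$ exactly when $F_h(\sigma)>\beta$, and it satisfies $B'_h$ exactly when $\varphi^0_h+F_h(\sigma)>\beta$.

**(Soundness)** For each $\ell$, the tuples assigned to the positions $p$ with $f^{\ell,p}=1$ are pairwise distinct. Hence $F_h(\sigma)\le\Sigma$, and the first rule for $R_h$ is sound. The second rule applies only when $s=t$, in which case the score includes $\varphi_h^0$. It is therefore sound as well.

**(Completeness)** Let $\mathrm{score}_h(s,t)>\beta$. We use the first rule if $s\ne t$, and the second rule otherwise.

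*Case 1.* For some $\ell\ge2$, at least $w$ tuples have positive weight. Assign $w$ distinct such tuples to the positions $(\ell,1),\dots,(\ell,w)$, and send all other $z$-variables to $s$. Each chosen tuple has weight above $\beta/w$, so $F_h(\sigma)>\beta$.

*Case 2.* For every $\ell\ge2$, fewer than $w$ tuples have positive weight. List all of them without repetition in the first positions for that length, and send all other $z$-variables to $s$. Then $F_h(\sigma)=\Sigma$.

In both cases, the chosen rule derives $R_h(s,t)$.

**(Time Complexity)** The circuits in step 3 are built in time polynomial in $n$ and $w$, and have depth $O(\log w+\log^2n)$. Unfolding them takes time $w^{O(1)}n^{O(\log n)}$. Each formula substituted by (4) has size at most $wL$, which preserves this bound. $\square$

**Proof of Corollary 1.** The weight $\varphi_h(\kappa)$ is the value of $W_\ell$ at $X_{j,k}=[\![k=k_j]\!]$, so it can be computed in time $n^{O(1)}$. There are $O((2\delta)^L)$ words of length at most $L$. We compute $\omega$ from their weights and apply Theorem 3 with $w=\omega$. Both $\omega$ and $(2\delta)^L$ are at most $2^n$, so the total time is $2^{O(n)}$. Theorem 1 gives the lower bound $2^{\Omega(n)}$. $\square$

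**Proof of Theorem 4.** Perform steps 1 and 2 of Algorithm 1, and fix $h\in[\delta]$.

**(At Least Two Constants)** Each of the two functions in step 3 has a circuit with negation of size $w\,n^{O(1)}$: evaluate the summands of (3), add them, and compare. Given such a circuit, introduce variables $u_\bot$, $u_\top$, and a variable $u_g$ for each gate or input $g$. Form the conjunction of the following formulas:

- $u_\bot\not\approx u_\top$, and $u_o\approx u_\top$ for the output gate $o$;
- $u_g\approx u_\bot\vee u_g\approx u_\top$ for each gate or input $g$;
- for each gate, the disjunction over the rows of its truth table of the conjunction of equalities describing that row;
- $u_g\approx u_\bot\vee\chi_g$ for each input $g$, where $\chi_g$ is the formula assigned to $g$ by (4).

Consider a dataset with at least two constants and a mapping $\sigma$ of the original variables. Then $\sigma$ extends to a match of this conjunction exactly when the circuit accepts some input that is pointwise at most the truth values of the formulas $\chi_g$. The function computed is monotone, so this happens exactly when the circuit accepts those truth values themselves.

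We use the two conjunctions in place of $B_h$ and $B'_h$. By the proof of Theorem 3, the resulting rules agree with the model on all such datasets. On datasets with fewer constants, they derive nothing.

**(One Constant)** The polynomial

$$P_h(X)=\sum_{i=1}^N\prod_{j=1}^L\Big(\mathbf a^h(i,j,2\delta+1)+\sum_{k=1}^{\delta}\big(\mathbf a^h(i,j,k)+\mathbf a^h(i,j,k+\delta)\big)X_k\Big)$$

is a positive product of size $n^{O(1)}$, consisting of diagonal matrices between two all-ones vectors. Lemma 3 gives a monotone formula of size $n^{O(\log n)}$ for $[\![P_h>\beta]\!]$. Replace each $X_k$ by $R_k(x,x)$, and use the result as the body of a third rule with head $R_h(x,x)$.

For non-negative matrices, the product of the $(s,s)$ entries is at most the $(s,s)$ entry of the product. Hence the value of $P_h$ at a constant $s$ is at most $\mathrm{score}_h(s,s)$, with equality if $s$ is the only constant. The third rule is therefore sound on all datasets and complete on datasets with one constant. On the empty dataset, neither the model nor the program derives anything.

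**(Time Complexity)** In each of the first two rules for $R_h$, the formulas for the variables $f^{\ell,p}$ occur once. Together they contain $\binom L2\binom w2\le L^2w^2/4$ inequalities, and the rest of the rule has size $w\,n^{O(1)}$. Summing over $h$ and adding the third rules gives the stated size. The first two rules are written in time $w^2n^{O(1)}$, and the third in time $n^{O(\log n)}$. $\square$
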